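# The Exact Worst-Case Length of Regularization Paths for Split Equality Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long the Tikhonov regularization path of a consistent system of split equality problems can be when the regularizer is strongly monotone, hemicontinuous and bounded on bounded sets. Tuyen's stability estimate bounds the length between the parameters $1$ and $\alpha$ by $O(\log(1/\alpha))$. We prove that, as $\alpha\to0$, this length is at most
$$\Big(\frac{\pi\omega}{4\gamma}+o(1)\Big)\frac{\log(1/\alpha)}{\log\log(1/\alpha)},$$
where $\gamma$ is the strong monotonicity constant and $\omega$ is the limiting oscillation of the regularizer along the path. An infinite-dimensional example attains the bound, including its constant. A second example shows that the factor $\log\log(1/\alpha)$ cannot be gained for general monotone equations.

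**Keywords** Hilbert space · Regularization path · Split equality problem · Sharp constant

**Mathematics Subject Classification** 47H05 · 47J06 · 49J53 · 90C25

## 1 Introduction

The *split equality problem* of Moudafi [8] asks for points of two convex sets that have the same image under two given linear maps. Tuyen [12] considered the following system of such problems. The data are real Hilbert spaces $H_1,H_2,H$, nonempty closed convex sets $C_i\subset H_1$ and $Q_i\subset H_2$, bounded linear operators $A_i:H_1\to H$ and $B_i:H_2\to H$, and vectors $b_i\in H$:
$$\text{find }(x,y)\text{ with } x\in C_i,\quad y\in Q_i,\quad A_ix-B_iy=b_i\quad(i=1,\dots,N). \tag{1.1}$$
We always assume that (1.1) has a solution.

The problem is ill-posed in general, and in [12] it is replaced by
$$F(h_\alpha)+\alpha Rh_\alpha=0,\qquad h_\alpha\in H_1\times H_2,\quad \alpha>0. \tag{1.2}$$
Here $R(x,y)=(Sx,Ty)$ and, with $r_i=A_ix-B_iy-b_i$,
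$$F(x,y)=\sum_{i=1}^N\big(x-P_{C_i}x+A_i^*r_i,\ \ y-P_{Q_i}y-B_i^*r_i\big).$$
The mappings $S,T$ are hemicontinuous, bounded on bounded sets, and strongly monotone with constants $\gamma_S,\gamma_T$. Put $\gamma=\min\{\gamma_S,\gamma_T\}$. By Theorems 3.1 and 3.2 of [12], $h_\alpha$ converges strongly to a solution $h^*$ as $\alpha\to0$, and
$$\|h_\alpha-h_\beta\|\le K_1\frac{|\alpha-\beta|}{\alpha}. \tag{1.3}$$
Hence the length $\ell(\alpha)$ of the path over $[\alpha,1]$ is at most $K_1\log(1/\alpha)$. This length is the total distance that a method following the path has to cover.

More is known when $R=I-a$ for a fixed vector $a$. In convex minimization the path can then have infinite length, as shown by Torralba [11] and, for smooth functions in the plane, by Bolte and Pauwels [2]. On the other hand, its squared increments satisfy a telescoping inequality (see, e.g., Shehu [10, Lemma 2.2]), which limits the growth to the order $\sqrt{\log(1/\alpha)}$. That argument needs $R$ to be a gradient. For regularizers that are not gradients, Körnlein [6] and Kohlenbach and Pinto [5] obtained rates of metastability under Lipschitz or contraction assumptions. Under the hypotheses of (1.3), we know of no earlier improvement of the logarithmic bound.

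In this paper we find the exact worst case under those hypotheses. Write
$$\Phi(\alpha)=\frac{\log(1/\alpha)}{\log\log(1/\alpha)},\qquad \omega=\limsup_{\alpha\to0}\|Rh_\alpha-Rh^*\|<\infty. \tag{1.4}$$
We first prove that $\limsup_{\alpha\to0}\ell(\alpha)/\Phi(\alpha)\le\pi\omega/(4\gamma)$ (Theorem 3.2). Next, for any $\gamma,\omega>0$, we construct a single split equality problem for which the ratio converges to this value. For continuous regularizers the bound reads $\ell=o(\Phi)$, and this is also optimal (Theorem 3.7). Finally, if $F$ may be any monotone Lipschitz mapping with a zero, the worst case becomes $(\omega/\gamma)\log(1/\alpha)$ (Theorem 4.1). So monotonicity, on which (1.3) rests, cannot give the improvement.

Our examples are infinite-dimensional. We make no sharpness claim in finite dimensions or for Lipschitz regularizers.

Several ideas are borrowed. Summing monotonicity inequalities over shifts and passing to Fourier variables is the multiplier method of Zames and Falb [13]. The extra logarithm has the same origin as the one in the norm of the triangular projection [7]. Building a convex set around a prescribed path follows [2, 11]. The use of a skew term to make an ordered curve rough was suggested by the vertical curves of Antonelli and Young [1].

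## 2 Preliminaries

Throughout this section, $X$ is a real Hilbert space.

**Definition 2.1** A mapping $R:X\to X$ is *$\gamma$-admissible*, where $\gamma>0$, if it is hemicontinuous, bounded on bounded sets, and $\langle Rx-Ry,x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y$. A mapping is *demicontinuous* if it is sequentially continuous from the norm topology to the weak topology.

We use the following facts from [3, Chapter II].

a) Every monotone subset of $X\times X$ has a maximal monotone extension whose domain lies in the closed convex hull of the original domain.

b) A monotone hemicontinuous mapping on $X$ is maximal monotone. So is the sum of a maximal monotone operator and a monotone Lipschitz mapping on $X$.

c) A maximal monotone operator is surjective if it is strongly monotone or has bounded domain.

d) A maximal monotone graph is sequentially closed under strong convergence in one coordinate and weak convergence in the other.

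By b) and d), admissible mappings are demicontinuous. The next lemma is the classical Browder–Tikhonov theorem (see [4, 12]).

**Lemma 2.2** *Let $F:X\to X$ be monotone and Lipschitz with a zero, and let $R$ be $\gamma$-admissible. Then $Fh_\alpha+\alpha Rh_\alpha=0$ has a unique solution for each $\alpha>0$. These solutions are bounded, converge strongly to a zero $h^*$ of $F$ as $\alpha\to0$, and satisfy*
$$\gamma\beta\|h_\beta-h_\alpha\|^2\le(\alpha-\beta)\langle Rh_\alpha,h_\beta-h_\alpha\rangle. \tag{2.1}$$
*In particular, $t\mapsto h_{e^{-t}}$ is Lipschitz.*

*Proof* Existence follows from b) and c), and uniqueness from strong monotonicity. For a zero $z$ of $F$ we have $\langle Rh_\alpha,z-h_\alpha\rangle\ge0$, so
$$\gamma\|h_\alpha-z\|^2\le\langle Rz,z-h_\alpha\rangle.$$
Thus the path is bounded and $Fh_\alpha\to0$. By d), every weak limit along a sequence $\alpha_n\to0$ is a zero of $F$, and the displayed inequality makes it a strong limit. Two such limits $z,z'$ satisfy $\langle Rz,z'-z\rangle\ge0$ and $\langle Rz',z-z'\rangle\ge0$, so they coincide. Finally, (2.1) follows from $\langle\alpha Rh_\alpha-\beta Rh_\beta,h_\beta-h_\alpha\rangle\ge0$. □

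**Lemma 2.3** *Let $E$ be a bounded linear operator on $X$ with $\langle Eu,u\rangle>0$ for $u\ne0$. Let $x_m,G_m\in X$, with $\{G_m\}$ bounded, satisfy*
$$\langle G_m-G_l,x_m-x_l\rangle\ge\langle E(G_m-G_l),G_m-G_l\rangle\quad\text{for all }m,l.$$
*Then there is a monotone demicontinuous mapping $G:X\to\overline{\operatorname{conv}}\{G_m\}$ with $G(x_m)=G_m$ for all $m$.*

*Proof* The pairs $(G_m,x_m-EG_m)$ form a monotone set. Let $\mathcal M$ be an extension as in a), and put $G=(\mathcal M+E)^{-1}$. By b) and c), $G$ is maximal monotone and everywhere defined. It is single-valued because $\mathcal M+E$ is strictly monotone. Its range is bounded, so d) gives demicontinuity. □

**Lemma 2.4** *Let $\psi(\lambda)=\operatorname{arccosh}^2(1+\lambda)$ for $\operatorname{Re}\lambda>0$, with the principal branch, and let $\psi(0)=0$.*

i) *Each value of $\psi$ has the form $(a+\mathrm ib)^2$ with $a,b$ real and $|b|\le\pi/2$.*

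ii) *For each $M>0$ there are $w_1,w_2,\ldots\ge0$ such that*
$$\sum_{d\ge1}d\,w_d=2M,\qquad \sum_{d\ge1}w_d(1-z^d)=\psi(M(1-z))\quad(|z|\le1).$$

*Proof* i) If $a+\mathrm ib=\operatorname{arccosh}(1+\lambda)$, then $|b|<\pi$ and $\cosh a\cos b=1+\operatorname{Re}\lambda>0$.

ii) We have
$$\psi(\lambda)=2\int_0^\infty\log\Big(1+\frac{\lambda}{1+\cosh t}\Big)dt.$$
Indeed, for $\lambda=\cosh u-1$ with $u\ge0$, both sides vanish at $u=0$ and have $u$-derivative $2u$, since $\int_0^\infty(\cosh t+\cosh u)^{-1}dt=u/\sinh u$. The identity theorem extends the formula to $\operatorname{Re}\lambda>0$.

Put $c(t)=M/(1+\cosh t)$ and $r=c/(1+c)$. Then
$$\log(1+c(1-z))=\sum_{d\ge1}\frac{r^d}{d}(1-z^d).$$
So $w_d=(2/d)\int_0^\infty r^d\,dt$ gives the second identity, and $\sum d\,w_d=2\int_0^\infty c\,dt=2M$. □

## 3 Main Results

In this section $F$ and $R$ are as in (1.2), and $\ell(\beta,\alpha)$ is the length of the path over $[\beta,\alpha]$. Define the residual
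$$\rho(x,y)=\Big(\sum_{i=1}^N\big[\operatorname{dist}(x,C_i)^2+\operatorname{dist}(y,Q_i)^2+\|A_ix-B_iy-b_i\|^2\big]\Big)^{1/2}.$$
It is convex, being the Euclidean norm of a vector of nonnegative convex functions. Moreover, $F=\nabla(\rho^2/2)$, and the zeros of $F$ are the solutions of (1.1).

### 3.1 The Upper Bound

The following inequality takes the place of the telescoping argument for gradients.

**Proposition 3.1** *Let $x_j,y_j$, $j\in\mathbb Z/n\mathbb Z$, be vectors in a real Hilbert space with $\langle y_j-y_l,x_j-x_l\rangle\ge\gamma\|x_j-x_l\|^2$ for all $j,l$. Suppose that all $y_j$ lie in a ball of radius $\omega_0$. Put*
$$\Delta_d=\frac1n\sum_j\langle y_j,x_{j+d}-x_j\rangle.$$
*Then, for every $M>0$, the weights of Lemma 2.4 satisfy*
$$\sum_{d\ge1}w_d\Delta_d\le\frac{\pi^2\omega_0^2}{4\gamma}.$$

*Proof* Replacing $x_j$ by $\gamma x_j$, we may assume $\gamma=1$. Subtracting the means of $x_j$ and $y_j$ does not change $\Delta_d$. So we may also assume that both means vanish and that $\frac1n\sum\|y_j\|^2\le\omega_0^2$.

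Let $g_j=y_j-x_j$. Then $\langle g_j-g_l,x_j-x_l\rangle\ge0$. Summing over all pairs gives $\sum\langle g_j,x_j\rangle\ge0$, and hence
$$\frac1n\sum_j(\|x_j\|^2+\|g_j\|^2)\le\omega_0^2. \tag{3.1}$$

Complexify the space, with the inner product linear in its second argument. Write $x_j=\sum_z\hat x_zz^j$ and $g_j=\sum_z\hat g_zz^j$, where $z$ runs over the $n$th roots of unity. Put $c_z=\langle\hat g_z,\hat x_z\rangle$ and $\psi_z=\psi(M(1-z))=(a_z+\mathrm ib_z)^2$, with $|b_z|\le\pi/2$. Parseval's identity gives
$$\sum_dw_d\Delta_d=-\sum_z\operatorname{Re}\big[\psi_z(\|\hat x_z\|^2+c_z)\big]$$
and
$$0\le\sum_d\frac{w_d}{n}\sum_j\langle g_{j+d}-g_j,x_{j+d}-x_j\rangle=2\sum_z\operatorname{Re}\psi_z\operatorname{Re}c_z.$$
Consequently,
$$\begin{aligned}\sum_dw_d\Delta_d&\le\sum_z\big[(b_z^2-a_z^2)\|\hat x_z\|^2+2|a_zb_z|\,\|\hat x_z\|\,\|\hat g_z\|\big]\\&\le\sum_zb_z^2\big(\|\hat x_z\|^2+\|\hat g_z\|^2\big).\end{aligned}$$
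By (3.1), the last sum is at most $\pi^2\omega_0^2/4$. □

**Theorem 3.2** *Suppose that (1.1) has a solution and that $S,T$ are $\gamma$-admissible. Then, with the notation (1.4),*
$$\limsup_{\alpha\to0}\frac{\ell(\alpha)}{\Phi(\alpha)}\le\frac{\pi\omega}{4\gamma}.$$

*Proof* If $\rho(h_\alpha)=0$ for some $\alpha$, then $Fh_\alpha=Rh_\alpha=0$ and the path is constant. So assume that $\rho_\alpha:=\rho(h_\alpha)>0$ for all $\alpha$, and put $\mu_\alpha=\rho_\alpha/\alpha$. Since $\nabla\rho(h_\alpha)=-Rh_\alpha/\mu_\alpha$, convexity gives
$$\langle Rh_\alpha,z-h_\alpha\rangle\ge\mu_\alpha(\rho_\alpha-\rho(z))\quad\text{for all }z. \tag{3.2}$$
Adding two such inequalities, we obtain
$$\gamma\|h_\alpha-h_\beta\|^2\le(\mu_\beta-\mu_\alpha)(\rho_\alpha-\rho_\beta).$$

Let $\beta<\alpha$. If $\rho_\beta>\rho_\alpha$, then $\mu_\beta>\mu_\alpha$. If $\mu_\beta<\mu_\alpha$, then $\rho_\beta<\rho_\alpha$. Either case makes the right side negative, so both of its factors are nonnegative. Applying the inequality on a partition of $[\beta,\alpha]$ and using the Cauchy–Schwarz inequality, we get
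$$\gamma\,\ell(\beta,\alpha)^2\le(\mu_\beta-\mu_\alpha)(\rho_\alpha-\rho_\beta). \tag{3.3}$$

Let $D=\sup_{\alpha,\beta}|\langle Rh_\alpha,h_\beta-h_\alpha\rangle|<\infty$. Taking $z=h^*$ in (3.2) yields
$$\alpha\mu_\alpha^2=\mu_\alpha\rho_\alpha\le D. \tag{3.4}$$

Fix $\omega_0>\omega$, and choose $\alpha_0\le1$ such that $\|Rh_\alpha-Rh^*\|\le\omega_0$ for $\alpha\le\alpha_0$. For $\beta<\alpha_0$ put $\Theta=\log(\mu_\beta/\mu_{\alpha_0})$. We claim that, for every $\lambda>0$,
$$\gamma\,\ell(\beta,\alpha_0)^2\le\frac{1}{\psi(\lambda)}\Big(\frac{\pi^2\omega_0^2}{4\gamma}\Theta^2+4D\lambda\Theta\Big)+D\Theta. \tag{3.5}$$

If $\Theta=0$, this follows from (3.3). Otherwise let $m\ge1$, $n=m+1$, $\delta=\Theta/m$ and $q=e^{-\delta}$. By continuity there are $\alpha_0>\alpha_1>\dots>\alpha_m=\beta$ with $\mu_{\alpha_j}=e^{j\delta}\mu_{\alpha_0}$. Set
$$x_j=h_{\alpha_j},\qquad y_j=Rx_j,\qquad v_j=\mu_{\alpha_j}\rho_{\alpha_j}\in[0,D].$$
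Read the indices modulo $n$, and let $\bar v$ be the mean of the $v_j$. For $0\le j\le m-d$, inequality (3.2) gives
$$\langle y_j,x_{j+d}-x_j\rangle\ge v_j-q^dv_{j+d}.$$
At most $d$ indices remain, and for them the same inequality holds after subtracting $2D$ on the right. Thus $\Delta_d\ge\bar v(1-q^d)-2Dd/n$. Proposition 3.1 with $M=\lambda/(1-q)$ now gives
$$\bar v\,\psi(\lambda)\le\frac{\pi^2\omega_0^2}{4\gamma}+\frac{4D\lambda}{n(1-q)}.$$
On the other hand, by (3.3) and the Cauchy–Schwarz inequality,
$$\gamma\,\ell(\beta,\alpha_0)^2\le m(e^\delta-1)\sum_{j=0}^{m-1}(v_j-qv_{j+1})\le m(e^\delta-1)(n\delta\bar v+D).$$
As $m\to\infty$, each of $m(e^\delta-1)$, $n\delta$ and $n(1-q)$ tends to $\Theta$. This proves (3.5).

Finally, let $L=\log(1/\beta)\to\infty$. By (3.4), $\Theta\le L/2+O(1)$. Choose $\lambda=L/\log L$, so that $\psi(\lambda)\sim\log^2L$. Then (3.5) becomes
$$\ell(\beta,\alpha_0)^2\le\Big(\frac{\pi^2\omega_0^2}{16\gamma^2}+o(1)\Big)\frac{L^2}{\log^2L}.$$
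Since $\ell(\alpha_0)$ is finite and $\omega_0>\omega$ was arbitrary, the theorem follows. □

**Remark 3.3** If $R$ is norm continuous at $h^*$, then $\omega=0$ and $\ell=o(\Phi)$. This is always the case in finite dimensions.

### 3.2 The Extremal Example

We assemble the path from finite pieces in mutually orthogonal spaces. Put $\eta_k=k^{-1/8}$. From now on $k\ge k_0$, where $k_0$ is a sufficiently large absolute constant.

**Definition 3.4** A *$k$-block* is a finite sequence of pairs $(p_j,g_j)$ of vectors in a Euclidean space $X_k$ such that

(B1) $\|g_j\|\le1-\eta_k/2$, $\ \|p_j\|^2\le k^{-3/2}$ and $e^{-k/2}\le\langle g_j,p_j\rangle\le k^{-3/2}$;

(B2) $\langle g_j-g_l,p_j-p_l\rangle\ge e^{-k/2}$ for $j\ne l$.

Suppose that a $k$-block is given for every $k\ge k_0$. Form the Hilbert sum $X=\mathbb Rf\oplus\bigoplus_kX_k$, where $\|f\|=1$. List the pairs block after block as $(p_m,g_m)$, $m\ge1$, and let $k(m)$ be the number of the block containing the $m$th pair. Define
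$$P_m=p_m-\eta_{k(m)}f,\qquad Y_m=P_m+g_m+f,\qquad K_{ml}=\langle Y_m,P_l-P_m\rangle.$$
Then $P_m\to0$, $\|P_m\|\le1$, $\|Y_m\|\le3$ and $|K_{ml}|\le6$. Within one block, $K_{ml}=\langle p_m+g_m,p_l-p_m\rangle$.

**Lemma 3.5** i) *If $k(m)<k(l)$, then $K_{ml}\ge k(m)^{-3/2}$.*

ii) *Let $0<\alpha_m\le e^{-k(m)}$ and $x_m=P_m-\alpha_mY_m$. There is a $1$-admissible mapping $S_0x=x+f+G(x)$ on $X$ with $G(0)=0$, $\sup_x\|G(x)\|\le1$ and $S_0x_m=Y_m$ for all $m$. If $\|g_m\|\to0$, then $S_0$ is continuous.*

*Proof* i) Let $k=k(m)$. Since $\eta_k-\eta_{k+1}\sim k^{-9/8}/8$, condition (B1) gives
$$K_{ml}=(1-\eta_k)(\eta_k-\eta_{k(l)})-\|p_m\|^2-\langle g_m,p_m\rangle\ge k^{-3/2}.$$

ii) Put $G_m=g_m+\alpha_mY_m$, so that $Y_m=x_m+f+G_m$ and $\|G_m\|\le1$. Define $E$ by $Ef=f$ and $E=e^{-k}I$ on $X_k$.

Let $m<l$ and $k=k(m)$. Then $\langle g_m-g_l,P_m-P_l\rangle\ge e^{-k/2}$. Within one block this is (B2). For different blocks the left side equals $\langle g_m,p_m\rangle+\langle g_l,p_l\rangle$, and (B1) applies. As $\|\alpha_mY_m-\alpha_lY_l\|\le6e^{-k}$, it follows that
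$$\langle G_m-G_l,x_m-x_l\rangle\ge e^{-k/2}-O(e^{-k})\ge16e^{-k}\ge\langle E(G_m-G_l),G_m-G_l\rangle.$$
Lemma 2.3 now provides $G$. Since $x_m\to0$ and $G_m\rightharpoonup0$, we have $G(0)=0$. If $\|g_m\|\to0$, then $\overline{\operatorname{conv}}\{G_m\}$ is compact, and a demicontinuous mapping into a compact set is continuous. □

The next lemma supplies the blocks that produce the sharp constant.

**Lemma 3.6** *Let $\eta=\eta_k$, $v=v_k:=(1-4\eta)\pi^2/(4k^2)$ and $1/k\le\kappa\le1$. There is a $k$-block with $n=\lfloor e^k\rfloor$ pairs such that*
$$\langle p_j+g_j,p_l-p_j\rangle\ge\kappa^2v\big(1-e^{-\eta(l-j)}\big)\quad\text{for all }j,l, \tag{3.6}$$
$$\|p_{j+1}-p_j\|^2\ge\kappa^2(1-\eta)\eta^2v\quad\text{for }j<n. \tag{3.7}$$

*Proof* We first take $\kappa=1$. All implied constants are absolute, and we use $k^{-1/2}=\eta^4$. Put
$$J=[-\sqrt k,\,k+\sqrt k],\qquad b=\frac{1-\eta}{\sqrt{k+2\sqrt k}},\qquad c=\frac{\pi b}2,\qquad\Lambda=(1+\eta)k.$$
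The function $a(\sigma)=c/(\Lambda-\sigma)$ is positive and convex on $J$. Since $\Lambda-\sigma\ge\eta k/2$ there,
$$\max_Ja^2=O(\eta^6v),\qquad b\max_Ja=O(v/\eta),\qquad\int_Ja^2=O(v/\eta). \tag{3.8}$$

Regard $L^2(J\times(0,\infty);\mathbb C)$ as a real Hilbert space, and define
$$\phi_j(\sigma,\xi)=\exp\big(-\xi/2+\mathrm ij\xi e^{-\sigma}\big),\qquad u_j=a\phi_j,\qquad u_j'=\mathrm ib\phi_j.$$
Then $\|u'_j\|=1-\eta$, $\|u_j\|^2=O(v/\eta)$ and $\langle u_j',u_j\rangle=0$.

Let $d=l-j\ge1$ and $s=\log d\in[0,k]$. From $\int_0^\infty\overline{\phi_j}\phi_l\,d\xi=(1-\mathrm ie^{s-\sigma})^{-1}$ we obtain
$$W_d:=\langle u'_j,u_l\rangle=-\langle u_l',u_j\rangle=\int_J\frac{b\,a(\sigma)}{2\cosh(\sigma-s)}\,d\sigma,$$
$$U_d:=\langle u_j,u_j-u_l\rangle=\tfrac12\|u_j-u_l\|^2=\int_J\frac{a(\sigma)^2}{1+e^{2(\sigma-s)}}\,d\sigma.$$
Both quantities are $O(v/\eta)$ by (3.8).

In the first integral keep only $|\sigma-s|\le\sqrt k$, and use $a(s+\tau)+a(s-\tau)\ge2a(s)$. Since $\int_{\mathbb R}(2\cosh\tau)^{-1}d\tau=\pi/2$,
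$$W_d\ge b\,a(s)\Big(\frac\pi2-2e^{-\sqrt k}\Big)\ge\frac{c^2}{\Lambda-s}-O(\eta^6v).$$
In the second integral, $(1+e^{2\tau})^{-1}$ differs from the indicator of $\{\tau<0\}$ by at most $e^{-2|\tau|}$. Therefore
$$U_d=\frac{c^2}{\Lambda-s}-\frac{c^2}{\Lambda+\sqrt k}+O(\eta^6v).$$
As $c^2/(\Lambda+\sqrt k)=\frac{\pi^2}{4k^2}(1-3\eta+O(\eta^2))$, we conclude that
$$W_d-U_d\ge(1+\eta^2)v\quad(1\le d<n),\qquad U_d=O(\eta^4v)\quad(1\le d\le k). \tag{3.9}$$

Next, adjoin orthonormal vectors $e_1,\dots,e_n$ orthogonal to all $u_j,u_j'$, and let $X_k$ be the span of all these vectors. Define $r>0$ by $2r^2=(1-\eta)\eta^2v$, and set
$$p_j=u_j+re_j,\qquad g_j=u'_j+re_j+\frac1r\sum_{l=1}^nc_{jl}e_l,$$
where $c_{jl}=0$ unless $1\le|j-l|\le k$. Inequality (3.7) is immediate.

Write $K_{jl}=\langle p_j+g_j,p_l-p_j\rangle$. For $d=l-j\ge1$,
$$K_{jl}=W_d-U_d-2r^2+c_{jl},\qquad K_{lj}=-W_d-U_d-2r^2+c_{lj}.$$
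For $d\le k$ we choose $c_{jl}$ and $c_{lj}$ so that
$$K_{jl}=v(1-e^{-\eta d}),\qquad K_{lj}=-K_{jl}-\eta^2v.$$
These coefficients are $O(v/\eta)$, so the last term of $g_j$ has norm $O(\sqrt k\,v/(\eta r))=O(\eta^2)$. Hence $\|g_j\|\le1-\eta+O(\eta^2)$. Also $\|p_j\|^2=O(k^{-15/8})$ and $\langle g_j,p_j\rangle=r^2$. This proves (B1).

We check (3.6) for both orders of the indices. For $d\le k$, it is an equality for $K_{jl}$, and for $K_{lj}$ it follows from $e^{\eta d}+e^{-\eta d}-2\ge\eta^2$. For $d>k$, (3.9) gives $K_{jl}\ge v$, while $K_{lj}\ge-O(v/\eta)\ge v(1-e^{\eta d})$.

For (B2), note that
$$\langle g_j-g_l,p_j-p_l\rangle=-K_{jl}-K_{lj}-2U_d-2r^2.$$
This equals $2r^2$ for $d>k$. For $d\le k$ it equals $\eta^3v-2U_d$, which is at least $\eta^3v/2$ by (3.9).

For general $\kappa$, multiply all $p_j$ and $g_j$ by $\kappa$. The lower bounds $\kappa^2r^2$ and $\kappa^2\eta^3v/2$ still exceed $e^{-k/2}$, so (B1) and (B2) persist. □

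**Theorem 3.7** *Consider problems (1.1) with $N=1$, $H_1$ separable and infinite-dimensional, $H_2=H=\mathbb R$, $C_1$ compact, $Q_1=\{0\}$ and $b_1=0$.*

i) *For any $\gamma,\omega>0$ there are such a consistent problem and $\gamma$-admissible $S,T$ for which the oscillation in (1.4) equals $\omega$ and*
$$\lim_{\alpha\to0}\frac{\ell(\alpha)}{\Phi(\alpha)}=\frac{\pi\omega}{4\gamma}.$$

ii) *For any positive function $\varepsilon$ with $\varepsilon(\alpha)\to0$ as $\alpha\to0$, there are such a consistent problem and continuous $1$-admissible $S,T$ with $\ell(\alpha)\ge\varepsilon(\alpha)\Phi(\alpha)$ for all small $\alpha$.*

*Proof* Let $\kappa_k\in[1/k,1]$ be nonincreasing, and take the corresponding blocks from Lemma 3.6. The numbers $V_k=\kappa_k^2v_k$ are nonincreasing for $k\ge k_0$.

Put $t_1=k_0$. Let $t_{m+1}-t_m=\eta_k$ if $m$ and $m+1$ both lie in block $k$, and let $t_{m+1}-t_m=k$ if $m$ is the last index of block $k$. Then $t_m\ge k(m)$. Define the decreasing sequence
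$$\zeta_m=\sum_{j\ge m}V_{k(j)}\big(e^{-t_j}-e^{-t_{j+1}}\big).$$
With $k=k(m)$, it satisfies
$$k^{-5}\le V_k(1-e^{-\eta_k})\le e^{t_m}\zeta_m\le V_k\le k^{-3/2}. \tag{3.10}$$

We first show that
$$K_{ml}\ge e^{t_m}(\zeta_m-\zeta_l)\quad\text{for all }m,l. \tag{3.11}$$
Within one block this is (3.6). If $k(m)<k(l)$, it follows from Lemma 3.5 i) and (3.10). If $k=k(l)<k(m)$, let $j$ be the last index of block $k$. Then
$$e^{t_m}(\zeta_l-\zeta_m)\ge e^{t_{j+1}}(\zeta_j-\zeta_{j+1})=V_k(e^k-1)\ge6\ge-K_{ml}.$$

Next we choose the regularization parameters. The function
$$\varphi(\alpha)=\frac{\alpha(1+\alpha)(3+\alpha)}{1+3\alpha+\alpha^2}$$
lies between $\alpha$ and $3\alpha$. Its derivative is $1+(2+2\alpha+\alpha^2)/(1+3\alpha+\alpha^2)^2>0$. Hence $\varphi(\alpha_m)=\zeta_me^{-t_m}$ defines a decreasing sequence, and by (3.10),
$$\tfrac13k(m)^{-5}e^{-2t_m}\le\alpha_m\le e^{-2t_m}\le e^{-k(m)}. \tag{3.12}$$

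Take $x_m$ and $S_0$ from Lemma 3.5 ii). The problem is given by
$$H_1=X\times\mathbb R,\qquad C_1=\overline{\operatorname{conv}}\{(P_m,\zeta_m):m\ge1\},\qquad A_1(x,z)=z,\qquad B_1y=y,$$
and the regularizers are $S(x,z)=(S_0x,z)$ and $Ty=y$. Since $(P_m,\zeta_m)\to0$, the set $C_1$ is compact and the origin solves (1.1).

We now identify the path at $\alpha=\alpha_m$. Put
$$y_m=\frac{\zeta_m}{(1+\alpha)(3+\alpha)},\qquad z_m=(2+\alpha)y_m.$$
Then $\zeta_m-z_m=(1+3\alpha+\alpha^2)y_m=\alpha e^{t_m}$, so
$$(x_m,z_m)-(P_m,\zeta_m)=-\alpha(Y_m,e^{t_m}).$$
By (3.11), this vector is an outward normal to $C_1$ at $(P_m,\zeta_m)$. Therefore $P_{C_1}(x_m,z_m)=(P_m,\zeta_m)$. At the point $((x_m,z_m),y_m)$, the three components of the left side of (1.2) are
$$-\alpha Y_m+\alpha S_0x_m,\qquad(z_m-\zeta_m)+(z_m-y_m)+\alpha z_m,\qquad y_m-(z_m-y_m)+\alpha y_m.$$
All three vanish, so $h_{\alpha_m}=((x_m,z_m),y_m)$. In particular $h^*=0$. Because $G(0)=0$ and $\|G(x)\|\le1$, the oscillation satisfies $\omega\le1$.

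It remains to estimate the length. Let $k=k(m)\to\infty$. We have $t_m\ge\eta_{k-1}(\lfloor e^{k-1}\rfloor-1)$ and $t_m=O(e^k)$, so $\log t_m\sim k$ and $t_{m+1}\sim t_m$. By (3.12),
$$\Phi(\alpha)\sim 2t_m/k\quad\text{uniformly for }\alpha_{m+1}<\alpha\le\alpha_m.$$
If $j$ and $j+1$ lie in a block $k'$ with $k/2\le k'\le k$, then (3.7) gives
$$\|x_{j+1}-x_j\|\ge\kappa_{k'}\eta_{k'}\sqrt{(1-\eta_{k'})v_{k'}}-6e^{-k'}\ge(1-o(1))\frac{\pi\kappa_k}{2k}(t_{j+1}-t_j),$$
uniformly in $j$. The earlier blocks and the steps between blocks contribute only $O(e^{k/2}+k^2)=o(t_m)$ to $t_m$. Summing over $j<m$, we obtain
$$\ell(\alpha)\ge\sum_{j<m}\|x_{j+1}-x_j\|\ge(1-o(1))\frac{\pi\kappa_k}{4}\Phi(\alpha)\qquad(\alpha_{m+1}<\alpha\le\alpha_m). \tag{3.13}$$

i) Take $\kappa_k=1$. Then (3.13) and Theorem 3.2 force $\omega=1$ and $\ell/\Phi\to\pi/4$. For general $\gamma,\omega$, put $\theta=\omega/\gamma$ and replace $C_1$, $S$, $T$ by $\theta C_1$, $\gamma\theta S(\cdot/\theta)$, $\gamma T$. The new path is $\theta h_{\gamma\alpha}$, and its oscillation is $\omega$.

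ii) Take
$$\kappa_k=\min\Big\{1,\ \max\Big\{\frac1k,\ 2\sup_{\alpha\le e^{-k}}\varepsilon(\alpha)\Big\}\Big\}.$$
This sequence is nonincreasing and tends to zero, so $S_0$ is continuous by Lemma 3.5. For small $\alpha$ in (3.13), we have $\kappa_k\ge2\varepsilon(\alpha)$ by (3.12). Since $\pi/2>1$, the claim follows. □

**Remark 3.8** Theorem 3.2 improves the integrated form of (1.3). Theorem 3.7 i) also limits pointwise improvements. The constant $K_1$ cannot in general be replaced by a function that is $o(1/\log\log(1/\alpha))$, even one depending on the problem, because integration would then give $\ell=o(\Phi)$.

## 4 General Monotone Equations

The proof of Theorem 3.2 uses the convexity of the residual, whereas (1.3) needs only the monotonicity of $F$. We now show that this difference is essential.

**Theorem 4.1** i) *Under the hypotheses of Lemma 2.2, with $\omega$ as in (1.4),*
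$$\limsup_{\alpha\to0}\frac{\ell(\alpha)}{\log(1/\alpha)}\le\frac\omega\gamma.$$

ii) *For any $\gamma,\omega>0$ there are a firmly nonexpansive $F$ with a zero and a $\gamma$-admissible $R$, on a separable infinite-dimensional Hilbert space, for which the oscillation equals $\omega$ and $\ell(\alpha)/\log(1/\alpha)\to\omega/\gamma$.*

*Proof* i) The Lipschitz curve $x(t)=h_{e^{-t}}$ is differentiable almost everywhere. Fix $\omega_0>\omega$. By (2.1), for almost all $t$ beyond some $t_0$,
$$\gamma\|x'\|^2\le\langle Rx,x'\rangle\le\omega_0\|x'\|+\langle Rh^*,x'\rangle.$$
The length $L(t)$ of the curve over $[t_0,t]$ therefore satisfies $\gamma L(t)^2/(t-t_0)\le\omega_0L(t)+O(1)$. This gives i).

ii) By scaling, as in Theorem 3.7, it suffices to treat $\gamma=\omega=1$. We use different blocks. Put
$$\eta=\eta_k,\quad\nu=2-\eta,\quad\delta=\delta_k=e^{-\sqrt k},\quad n=\lfloor k/\delta\rfloor,\quad\lambda=(1-4\eta)\delta,\quad r=\delta^2.$$
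Since $0<\nu\le2$, Schoenberg's theorem [9] provides Euclidean vectors $z_0=0,z_1,\dots,z_{n+1}$ with $\|z_j-z_l\|^2=|j-l|^\nu$. For $1\le j\le n$ let $z_j'=(z_{j+1}-z_{j-1})/2$. Then $\|z'_j\|\le1$, and polarization gives
$$\langle z'_j,z_{j+d}-z_j\rangle=\tfrac14\big(|d+1|^\nu-|d-1|^\nu\big). \tag{4.1}$$
The right side is odd in $d$. For $d\ge1$ it equals
$$\frac\nu4\int_{d-1}^{d+1}u^{1-\eta}\,du\ge\frac\nu2\,d\,(2d)^{-\eta}\ge(1-2\eta)d^{\nu-1}.$$

With new orthonormal vectors $e_j$, orthogonal to all $z_l$, set
$$p_j=\lambda z_j+re_j,\qquad g_j=(1-\eta)z'_j+re_j.$$
Then $\|g_j\|\le1-\eta/2$ and $\|p_j\|\le kn^{-\eta/2}+r\le k^{-2}$. Formula (4.1) with $d=-j$ gives $\langle g_j,p_j\rangle\ge r^2$, and its oddness gives $\langle g_j-g_l,p_j-p_l\rangle=2r^2$ for $j\ne l$. Since $r^2\ge e^{-k/2}$, this is a $k$-block.

For $d=l-j\ge1$ we have $2\langle z_j,z_l-z_j\rangle=l^\nu-j^\nu-d^\nu\ge0$. Hence $K_{jl}=\langle p_j+g_j,p_l-p_j\rangle$ satisfies
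$$K_{jl}\ge(1-3\eta)\lambda d^{\nu-1}-2r^2\ge\frac{\lambda^2d^\nu+4r^2}{\delta d}=-\frac{K_{jl}+K_{lj}}{\delta d}.$$
The middle inequality holds because $\eta\lambda\ge2\delta^4+4\delta^3$. In particular $K_{jl}\ge0$, and so
$$e^{\delta d}K_{jl}+K_{lj}\ge0. \tag{4.2}$$

Assemble these blocks as in Section 3.2. Put $t_1=k_0$, and let $t_{m+1}-t_m$ equal $\delta_k$ inside block $k$ and $\sqrt k$ at its last index. Set $\alpha_m=e^{-t_m}\le e^{-k(m)}$. Then
$$\alpha_mK_{ml}+\alpha_lK_{lm}\ge0\quad\text{for all }m<l.$$
Within one block this is (4.2). For $k=k(m)<k(l)$, Lemma 3.5 i) bounds the left side below by $\alpha_m(k^{-3/2}-6e^{-\sqrt k})\ge0$.

Thus the pairs $(P_m,-\alpha_mY_m)$ form a monotone set. Let $\mathcal M$ be a maximal monotone extension, and put $F=I-(I+\mathcal M)^{-1}$, which is firmly nonexpansive. Take $x_m$ and $R=S_0$ from Lemma 3.5 ii). Then $Fx_m=-\alpha_mY_m=-\alpha_mRx_m$. Letting $m\to\infty$ gives $F(0)=0$. Consequently $h_{\alpha_m}=x_m$, $h^*=0$ and $\omega\le1$.

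Inside block $k$,
$$\|x_{m+1}-x_m\|\ge\lambda-6e^{-k}=(1-o(1))(t_{m+1}-t_m).$$
With $k=k(m)$ we have $t_m\sim k^2/2$, and the steps between blocks contribute only $O(k^{3/2})$ to $t_m$. Since also $t_{m+1}\sim t_m$, it follows that $\ell(\alpha)\ge(1-o(1))\log(1/\alpha)$. Together with i), this gives $\omega=1$ and the stated limit. □
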